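\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hA}{\hat{A}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hI}{\hat{I}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\hL}{\hat{\Lambda}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\hsig}{\hat{\sigma}}
\newcommand{\hphi}{\hat{\phi}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\rhoBar}{\hat{\bar{\rho}}^n}
\newcommand{\rhoNot}{\hat{\rho}_0^{\otimes n}}
\newcommand{\rhoAl}{\hat{\rho}_{\alpha_n}^{\otimes n}}
\newcommand{\Pe}{P_{\rm e}^{(b)}}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks

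\begin{document}
\title{A Short Proof of the Square Root Law for Covert Communication over Finite-Dimensional Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the square root law of Bullock \emph{et al.}, which determines the covert capacity of a memoryless classical-quantum channel and the secret key length needed to attain it. The assumptions are theirs: the input alphabet is finite, the outputs are finite-dimensional, each receiver's states are supported within that receiver's innocent state, and the adversary's innocent state is not a mixture of the non-innocent ones. Reliability and covertness both reduce to an upper bound on $\Tr[\hA\log(\hA+\hB)]$, which we obtain by comparing two resolvents. Achievability then needs only Taylor's theorem and textbook properties of the operator logarithm. It uses no pinching, typical sets, hypothesis testing bounds, or earlier coding theorems. The resulting error bound holds at finite blocklength and implies the bounds originally stated. We also prove the converse, and remove an assumption on the codebook from its bound on the key length.
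\end{abstract}

\section{Introduction}\label{sec:intro}

Encryption hides what a message says, but leaves visible the fact that it was sent. \emph{Covert} communication aims to hide this fact as well. In the usual model, Alice has noisy channels to a receiver Bob and an adversary Willie, and one ``innocent'' input represents her silence. Bob must decode with vanishing error probability, while Willie's observations must be nearly indistinguishable from those caused by silence. Alice and Bob may share a secret key beforehand.

These requirements typically lead to a \emph{square root law} (SRL): the length of a covert message grows as $\sqrt n$ in $n$ channel uses. The law was found for Gaussian channels in \cite{bash13}, and was shown in \cite{che13} to hold without a key for binary symmetric channels that favor Bob. For discrete memoryless channels, the constant in front of $\sqrt n$ was determined in \cite{bloch16,wwz16}, and the key length in \cite{bloch16}. A quantum adversary was treated for bosonic channels in \cite{bash15}, and for classical-quantum channels in \cite{sheikh16,wang16}. Our subject is the main result of Bullock \emph{et al.} \cite[Th.~1, Cor.~1, Th.~2]{bullock}, which gives single-letter expressions for the covert capacity $L_{\rm SRL}$ and the key requirement $J_{\rm SRL}$. It applies to finite-dimensional channels that meet the support and non-mixture conditions of Section~\ref{sec:model}.

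Most of the work in \cite{bullock} goes into achievability, which has two unrelated halves. Reliability is derived from the Hayashi--Nagaoka inequality \cite{hn03}, pinching, an error exponent for hypothesis testing \cite{oh04}, concentration of the codeword composition, and a third-moment estimate. Covertness is derived from a resolvability theorem in trace distance, followed by a continuity bound for relative entropy.

Other one-shot results can shorten either half. For reliability, Cheng \cite{cheng23} bounds the error of the pretty-good measurement by that of a binary test, to which the quantum Chernoff inequality \cite{audenaert07} applies. For covertness, Hayashi \cite[Lem.~4]{hayashi15} proves resolvability directly in relative entropy, using pinching. Cheng \emph{et al.} \cite{cghhl25} replace the pinching by the operator layer cake theorem and an operator change of variables \cite{chengliu25}. Within that framework, Gour \cite{gour26} obtains sharp trace inequalities for both tasks, and Yoeli and Gour \cite{yg26} give a direct proof of the layer cake theorem. Each of these routes still passes through threshold projections or pinching, and then through further inequalities to reach a quantity that factors over channel uses.

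Our proof bypasses these steps. Let $\hS$ be the sum of the output states of a random codebook and their mean. We bound Bob's error probability and Willie's relative entropy by expressions that are affine in the respective $\log\hS$. Averaging over the codebook leaves a term $\Tr[\hA\log(\hA+\hB)]$ in both cases. The inequality
\begin{align}
(\hA+\hB+t)^{-1}\preceq(\hA+t)^{-1},\qquad \hA,\hB\succeq0,\quad t>0,\label{eq:key}
\end{align}
bounds this term by an explicit sum over pairs of eigenvalues, and one scalar estimate then finishes both halves. These steps are proved in full in Appendices~\ref{ap:trace} and~\ref{ap:random}.

Several ingredients are borrowed. The random code is that of \cite{bloch16,bullock}. The decoder is a slight variant of the measurement of Beigi and Tomamichel \cite{bt23}. Averaging the other codewords inside the logarithm is the first step of \cite[Lem.~4]{hayashi15}, and Jensen's inequality is used similarly for decoding in \cite{bg14,cheng23}. The weights on pairs of eigenvalues are those of Nussbaum and Szko{\l}a \cite{ns09}. One-shot bounds of the form we reach are known, with better constants \cite{cheng23,cghhl25,gour26}. Our contribution is their joint derivation from \eqref{eq:key}, and a direct passage from them to the SRL. The converse follows the entropic method of \cite{bloch16,wang16,bullock}, arranged so that the symbol distribution of the codebook need not converge.

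Section~\ref{sec:prereq} sets up the model and states three lemmas. Section~\ref{sec:srl} proves achievability and the converse, and Section~\ref{sec:discussion} comments on the scope of the argument. The appendices prove the lemmas.

\section{Prerequisites}\label{sec:prereq}

\subsection{Notation}

All Hilbert spaces are finite-dimensional and all logarithms are natural. Operators carry hats, $\preceq$ is the positive semi-definite order, and $\hA+t$ abbreviates $\hA+t\hI$. The trace and operator norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. With $0\log0=0$, the von Neumann entropy is $H(\hrho)=-\Tr[\hrho\log\hrho]$, and the quantum relative entropy (QRE) is $D(\hrho\|\hsig)=\Tr[\hrho\log\hrho-\hrho\log\hsig]$. We write $[a]^+=\max(a,0)$ and use $\mathcal O$, $o$, and $\omega$ in their usual senses.

We use the following textbook facts about positive definite operators \cite{bhatia}. Inversion reverses the order $\preceq$. The logarithm is smooth, operator monotone, and operator concave, and
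\begin{align}
\log\hA-\log\hB=\int_0^\infty\left((\hB+t)^{-1}-(\hA+t)^{-1}\right)dt.\label{eq:logint}
\end{align}
Its derivative at $\hS\succ0$ is the linear map
\begin{align}
\T_{\hS}(\hA)=\int_0^\infty(\hS+t)^{-1}\hA(\hS+t)^{-1}\,dt,\label{eq:T}
\end{align}
which preserves positivity and satisfies $\T_{\hS}(\hS)=\hI$. The converse also uses the Holevo bound, the inequalities of Fano and Pinsker, and basic properties of entropy \cite{wilde}.

\subsection{Channel Model}\label{sec:model}

An input $x\in\mathcal X=\{0,1,\ldots,N\}$, where $N\geq1$, produces the state $\hsig_x$ at Bob and the state $\hrho_x$ at Willie. The channel is memoryless and $x=0$ is innocent. The hypotheses of \cite[Th.~1 and~2]{bullock} are:
\begin{itemize}
\item[(A1)] $\supp(\hsig_x)\subseteq\supp(\hsig_0)$ and $\supp(\hrho_x)\subseteq\supp(\hrho_0)$ for all $x\in\mathcal X$;
\item[(A2)] $\hrho_0$ is not a convex combination of $\hrho_1,\ldots,\hrho_N$.
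\end{itemize}
We assume both throughout. By (A1), we may restrict each output space to the support of its innocent state, so that $\hsig_0\succ0$ and $\hrho_0\succ0$. The other states may be singular.

\subsection{Reliability and Covertness Criteria}

A scheme of blocklength $n$ assigns a codeword $\mathbf x(m,k)\in\mathcal X^n$ to each message $m\in\{1,\ldots,M\}$ and key $k\in\{1,\ldots,K\}$. Message and key are uniform and independent. Bob and Willie receive $\hsig^n(m,k)=\bigotimes_{i}\hsig_{x_i(m,k)}$ and $\hrho^n(m,k)=\bigotimes_{i}\hrho_{x_i(m,k)}$. Bob knows $k$ and applies a positive operator-valued measure (POVM) $\{\hL^n_{m,k}\}_m$, with error probability
\begin{align}
\Pe=\frac1{MK}\sum_{m,k}\left(1-\Tr\left[\hsig^n(m,k)\hL^n_{m,k}\right]\right).
\end{align}
Willie knows only the scheme. His average state and its divergence from silence are
\begin{align}
\rhoBar=\frac1{MK}\sum_{m,k}\hrho^n(m,k),\qquad \delta_n=D\left(\rhoBar\middle\|\rhoNot\right).
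\end{align}
A sequence of schemes is \emph{reliable} if $\Pe\to0$ and \emph{covert} if $\delta_n\to0$.

\subsection{Sparse Random Inputs}

For $\alpha\in[0,1]$ and a distribution $\pi$ on $\mathcal X\setminus\{0\}$, let
\begin{align}
p_\alpha(0)=1-\alpha,\qquad p_\alpha(x)=\alpha\pi_x\quad(x\neq0).\label{eq:p}
\end{align}
Let $\{\hphi_x\}$ stand for either $\{\hsig_x\}$ or $\{\hrho_x\}$, and define
\begin{align}
\hphi_\pi=\sum_{x\ne0}\pi_x\hphi_x,\qquad
\hphi_\alpha=(1-\alpha)\hphi_0+\alpha\hphi_\pi,\qquad
d_\phi(\pi)=\sum_{x\neq0}\pi_xD(\hphi_x\|\hphi_0).
\end{align}
Thus $d_\sigma$ refers to Bob and $d_\rho$ to Willie. Let $\hD=\hphi_\pi-\hphi_0$ have entries $\Delta_{ij}$ in an eigenbasis of $\hphi_0$ with eigenvalues $\lambda_i$. The quantity $\eta$ of \cite{wang16,bullock} is
\begin{align}
\eta(\hphi_\pi\|\hphi_0)=\Tr\left[\hD\,\T_{\hphi_0}(\hD)\right]
=\sum_{i,j}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,|\Delta_{ij}|^2,\label{eq:eta}
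\end{align}
where the quotient means $1/\lambda_i$ if $\lambda_i=\lambda_j$. By (A2), the continuous functions $d_\rho(\pi)$, $\eta(\hrho_\pi\|\hrho_0)$, and $\|\hrho_\pi-\hrho_0\|_1$ of $\pi$ are positive. By compactness, they are bounded away from zero.

\subsection{Lemmas}

The first lemma collects three Taylor expansions for a single channel use.

\begin{lem}\label{lem:taylor}
There is a constant $C>0$, depending only on the channel, such that for $\phi\in\{\sigma,\rho\}$, all $\pi$, $0\le\alpha\le\frac12$, and $|s|\le\frac12$,
\begin{align}
\|\log\hphi_\alpha-\log\hphi_0\|_\infty&\le C\alpha,\label{eq:lip}\\
\left|D(\hphi_\alpha\|\hphi_0)-\tfrac12\alpha^2\eta(\hphi_\pi\|\hphi_0)\right|&\le C\alpha^3,\label{eq:quad}\\
\sum_xp_\alpha(x)\Tr\left[\hphi_x^{1+s}\hphi_\alpha^{-s}\right]&\le1+\alpha s\,d_\phi(\pi)+C\alpha s^2+C\alpha^2.\label{eq:mgf}
\end{align}
\end{lem}
See Appendix~\ref{ap:taylor} for the proof. The expansion \eqref{eq:quad} is known \cite[Lem.~1]{wang16}, \cite[Lem.~1]{bullock}, and \eqref{eq:mgf} is a two-sided variant of \cite[Lem.~8]{bullock}.

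\begin{lem}\label{lem:trace}
For $\hA\succeq0$, $\hB\succ0$, and $0<s\le\frac12$,
\begin{align}
\Tr\left[\hA\log(\hA+\hB)-\hA\log\hB\right]&\le\frac2s\Tr\left[\hA^{1+s}\hB^{-s}\right],\label{eq:traceW}\\
\Tr\left[\hA\log(\hA+\hB)-\hA\log\hA\right]&\le\frac2s\Tr\left[\hA^{1-s}\hB^{s}\right].\label{eq:traceB}
\end{align}
\end{lem}
Appendix~\ref{ap:trace} derives both inequalities from \eqref{eq:key}. Sharper forms of \eqref{eq:traceW} appear in \cite[Th.~1]{cghhl25} and \cite[Th.~1]{gour26}.

\begin{lem}\label{lem:random}
Let $\htau_1,\ldots,\htau_\ell$ be i.i.d.\ random states that take finitely many values and have mean $\htau\succ0$. Put
\begin{align}
\hS=\htau+\sum_{j=1}^\ell\htau_j,\qquad\hL_j=\T_{\hS}(\htau_j),\qquad F(s)=E\Tr\left[\htau_1^{1+s}\htau^{-s}\right].
\end{align}
Then $\hL_j\succeq0$ and $\sum_j\hL_j\preceq\hI$. Moreover, for every $j$ and $0<s\le\frac12$,
\begin{align}
E\left[1-\Tr[\htau_j\hL_j]\right]&\le\frac2s\,\ell^{s}F(-s),\label{eq:pack}\\
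E\left[D\left(\frac1\ell\sum_{i=1}^\ell\htau_i\,\middle\|\,\htau\right)\right]&\le\frac2s\,\ell^{-s}F(s).\label{eq:cover}
\end{align}
\end{lem}
Appendix~\ref{ap:random} deduces this from Lemma~\ref{lem:trace}.

\section{Square Root Law}\label{sec:srl}

\subsection{Achievability}

We state achievability at finite blocklength. We then recover the asymptotic statements of \cite{bullock} from it, and finally give its proof.

\begin{thm}[Achievability]\label{thm:ach}
Consider a channel satisfying (A1) and (A2), and fix any distribution $\pi$ on $\mathcal X\setminus\{0\}$. There are constants $c,C_0>0$, depending only on the channel and $\pi$, with the following property. For all $n\ge4$, $\gamma_n\in(0,1]$, and $\varsigma_n\in(0,1)$, there is a scheme with
\begin{align}
M&=\left\lceil\exp\left((1-\varsigma_n)\gamma_n\sqrt n\,d_\sigma(\pi)\right)\right\rceil,\label{eq:M}\\
K&=\left\lceil\exp\left(\gamma_n\sqrt n\left[(1+\varsigma_n)d_\rho(\pi)-(1-\varsigma_n)d_\sigma(\pi)\right]^+\right)\right\rceil\label{eq:K}
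\end{align}
such that, with $\alpha_n=\gamma_n/\sqrt n$,
\begin{align}
\Pe+\left|\delta_n-D\left(\rhoAl\middle\|\rhoNot\right)\right|\le\frac{C_0}{\varsigma_n}\,e^{-c\varsigma_n^2\gamma_n\sqrt n}.\label{eq:main}
\end{align}
\end{thm}

The sizes \eqref{eq:M} and \eqref{eq:K} are those of \cite[Th.~1]{bullock}, with the rounding to integers made explicit. In particular, no key is used when the bracket in \eqref{eq:K} vanishes.

\begin{defn}[Covert rate and key rate]
The covert rate and key rate of a scheme with $\delta_n>0$ are $R_n=\log M/\sqrt{n\delta_n}$ and $J_n=\log K/\sqrt{n\delta_n}$. Their single-letter counterparts are
\begin{align}
L(\pi)=\frac{d_\sigma(\pi)}{\sqrt{\frac12\eta(\hrho_\pi\|\hrho_0)}},\qquad
J(\pi)=\frac{[d_\rho(\pi)-d_\sigma(\pi)]^+}{\sqrt{\frac12\eta(\hrho_\pi\|\hrho_0)}}.
\end{align}
Both are continuous in $\pi$. We write $L^\ast=\max_\pi L(\pi)$, and $\mathcal P^\ast$ for the set of maximizers.
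\end{defn}

The next corollary contains \cite[Th.~1]{bullock} and, for $\pi\in\mathcal P^\ast$, the rates in \cite[Cor.~1]{bullock}.

\begin{cor}\label{cor:ach}
In the setting of Theorem~\ref{thm:ach}, let $\gamma_n\in o(1)\cap\omega\left((\log n)^{4/3}n^{-1/6}\right)$ and $\varsigma_n\in o(1)\cap\omega\left((\log n)^{-2/3}\right)$. There are $\varsigma_n^{(1)}\in\omega\left((\log n)^{-4/3}n^{-1/3}\right)$ and $\varsigma_n^{(2)}\in\omega\left((\log n)^{-2}\right)$ such that, for large $n$, the schemes of Theorem~\ref{thm:ach} satisfy
\begin{align}
\Pe\le e^{-\varsigma_n^{(1)}\gamma_n\sqrt n},\qquad
\left|\delta_n-D\left(\rhoAl\middle\|\rhoNot\right)\right|\le e^{-\varsigma_n^{(2)}\gamma_n^{3/2}n^{1/4}}.\label{eq:orig}
\end{align}
These schemes are reliable and covert, with $R_n\to L(\pi)$ and $J_n\to J(\pi)$.
\end{cor}

\begin{IEEEproof}[Proof (Corollary~\ref{cor:ach})]
Here $\varsigma_n^2\gamma_n\sqrt n\in\omega(n^{1/3})$, whereas $\log(C_0/\varsigma_n)\in\mathcal O(\log\log n)$. The right side of \eqref{eq:main} is therefore eventually at most $e^{-c\varsigma_n^2\gamma_n\sqrt n/2}$. Since $\gamma_n^{3/2}n^{1/4}\le\gamma_n\sqrt n$, we obtain \eqref{eq:orig} with
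\begin{align}
\varsigma_n^{(1)}=\varsigma_n^{(2)}=\tfrac12c\varsigma_n^2\in\omega\left((\log n)^{-4/3}\right).
\end{align}
The right side of \eqref{eq:main} is also in $o(\gamma_n^2)$. Additivity of the QRE and \eqref{eq:quad} thus give
\begin{align}
\delta_n=(1+o(1))\,\tfrac12\gamma_n^2\,\eta(\hrho_\pi\|\hrho_0)\to0.\label{eq:delta}
\end{align}
Rounding adds at most $\log2$ to $\log M$ and to $\log K$, and $\gamma_n\sqrt n\to\infty$. Dividing these logarithms by $\sqrt{n\delta_n}$ gives the two limits.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:ach})]
{\bf Construction:}
Draw all $nMK$ symbols $X_i(m,k)$ of the codebook independently from the distribution $p_{\alpha_n}$ in \eqref{eq:p}. Write $w=n\alpha_n=\gamma_n\sqrt n$, and omit the argument $\pi$ of $d_\sigma$ and $d_\rho$. By \eqref{eq:M} and \eqref{eq:K},
\begin{align}
M\le2e^{(1-\varsigma_n)wd_\sigma},\qquad MK\ge e^{(1+\varsigma_n)wd_\rho}.\label{eq:sizes}
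\end{align}
At either receiver, the codewords produce i.i.d.\ states with mean $\hphi_{\alpha_n}^{\otimes n}\succ0$. The corresponding function $F=F_\phi$ of Lemma~\ref{lem:random} is the $n^{\text{th}}$ power of the left side of \eqref{eq:mgf}. Since $\alpha_n\le\frac12$, $n\alpha_n^2\le1$, and $1+y\le e^y$,
\begin{align}
F_\phi(\pm s)\le\exp\left(\pm swd_\phi+Cws^2+C\right),\qquad0<s\le\tfrac12.\label{eq:F}
\end{align}
Recall that $d_\rho>0$. Let $d=\min(d_\sigma,d_\rho)$ if $d_\sigma>0$, and $d=d_\rho$ otherwise. Set $\kappa=\min\left(\frac12,\frac d{2C}\right)$, $s=\kappa\varsigma_n$, and $c=\kappa d/2$. Then $Cs\le\varsigma_nd/2$, so
\begin{align}
-s\varsigma_nd+Cs^2\le-c\varsigma_n^2.\label{eq:s}
\end{align}

\noindent{\bf Reliability analysis:}
If $d_\sigma=0$, then $M=1$ and Bob never errs. Otherwise, for each key $k$, he uses the operators $\hL_j$ that Lemma~\ref{lem:random} assigns to $\hsig^n(1,k),\ldots,\hsig^n(M,k)$. Adding $\hI-\sum_j\hL_j$ to one of them makes a POVM and cannot increase the error. By \eqref{eq:pack} and \eqref{eq:sizes}--\eqref{eq:s},
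\begin{align}
E\left[\Pe\right]\le\frac2sM^sF_\sigma(-s)\le\frac{4e^C}s\,e^{w(-s\varsigma_nd_\sigma+Cs^2)}\le\frac{4e^C}s\,e^{-c\varsigma_n^2w}.\label{eq:rel}
\end{align}

\noindent{\bf Covertness analysis:}
Applying \eqref{eq:cover} to all $MK$ of Willie's states gives, in the same way,
\begin{align}
E\left[D\left(\rhoBar\middle\|\rhoAl\right)\right]\le\frac2s(MK)^{-s}F_\rho(s)\le\frac{2e^C}s\,e^{-c\varsigma_n^2w}.\label{eq:cov}
\end{align}
By the definition of the QRE, $\delta_n=D(\rhoBar\|\rhoAl)+Z$, where
\begin{align}
Z=\Tr\left[\rhoBar\left(\log\rhoAl-\log\rhoNot\right)\right]
=\frac1{MK}\sum_{m,k,i}\Tr\left[\hrho_{X_i(m,k)}\left(\log\hrho_{\alpha_n}-\log\hrho_0\right)\right].
\end{align}
The first expression shows that $E[Z]=D(\rhoAl\|\rhoNot)$. In the second, the $nMK$ traces are independent real random variables, each of modulus at most $C\alpha_n$ by \eqref{eq:lip}. Hence
\begin{align}
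E\bigl|Z-E[Z]\bigr|\le\sqrt{\Var Z}\le\frac{C\alpha_n\sqrt n}{\sqrt{MK}}\le Ce^{-wd_\rho/2}\le Ce^{-c\varsigma_n^2w}.\label{eq:var}
\end{align}

\noindent{\bf Selection of a code:}
The left side of \eqref{eq:main} is at most $\Pe+D(\rhoBar\|\rhoAl)+|Z-E[Z]|$. By \eqref{eq:rel}, \eqref{eq:cov}, and \eqref{eq:var}, the mean of this sum is at most the right side of \eqref{eq:main} with $C_0=6e^C/\kappa+C$. Some codebook does at least as well as the mean.
\end{IEEEproof}

\subsection{Converse}

Call a sequence of schemes \emph{admissible} if it is reliable and covert and has $M\ge2$ for all large $n$. The last condition only says that there is a message to send; the proof of \cite[Th.~2]{bullock} assumes $\log M\to\infty$. Given a scheme, let $\mu_n$ be the fraction of its $nMK$ codebook symbols that are non-innocent. Let $\tilde\pi_n$ be the empirical distribution of those symbols, chosen arbitrarily if there are none.

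\begin{thm}[Converse]\label{thm:conv}
Consider a channel satisfying (A1) and (A2). Every admissible sequence of schemes has $\limsup_nR_n\le L^\ast$. If $R_n\to L^\ast$, then along every subsequence on which $\tilde\pi_n$ converges, its limit $\pi^\ast$ belongs to $\mathcal P^\ast$ and $\liminf J_n\ge J(\pi^\ast)$.
\end{thm}

This contains \cite[Th.~2]{bullock}, whose key bound concerns capacity-achieving schemes for which the whole sequence $\tilde\pi_n$ is assumed to converge to a maximizer.

\begin{IEEEproof}[Proof (Theorem~\ref{thm:conv})]
For states $\htau_1,\ldots,\htau_\ell$ with average $\hat{\bar\tau}$, and any state $\htau\succ0$, the Holevo information can be written as
\begin{align}
H(\hat{\bar\tau})-\frac1\ell\sum_jH(\htau_j)=\frac1\ell\sum_jD(\htau_j\|\htau)-D(\hat{\bar\tau}\|\htau).\label{eq:holevo}
\end{align}
Also, by additivity of the QRE, for $\phi\in\{\sigma,\rho\}$,
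\begin{align}
\frac1{MK}\sum_{m,k}D\left(\hphi^n(m,k)\middle\|\hphi_0^{\otimes n}\right)=n\mu_nd_\phi(\tilde\pi_n).\label{eq:add}
\end{align}

We begin with Bob. For each key, apply \eqref{eq:holevo} to his $M$ states with $\htau=\hsig_0^{\otimes n}$. By \eqref{eq:add}, his Holevo information averaged over keys is at most $n\mu_nd_\sigma(\tilde\pi_n)$. By the Holevo bound and Fano's inequality, it is at least $(1-\Pe)\log M-h(\Pe)$, where $h$ is the binary entropy. Since $\Pe\to0$ and $M\ge2$,
\begin{align}
(1-o(1))\log M\le n\mu_nd_\sigma(\tilde\pi_n).\label{eq:convM}
\end{align}
In particular, $\mu_n>0$ and $d_\sigma(\tilde\pi_n)>0$ for large $n$, and so $L^\ast>0$.

We turn to Willie. The average of the $n$ single-use marginals of $\rhoBar$ is $\hat{\tilde\rho}=(1-\mu_n)\hrho_0+\mu_n\hrho_{\tilde\pi_n}$. Subadditivity and concavity of entropy give $H(\rhoBar)\le nH(\hat{\tilde\rho})$, and therefore
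\begin{align}
\delta_n=-H(\rhoBar)-n\Tr\left[\hat{\tilde\rho}\log\hrho_0\right]\ge nD(\hat{\tilde\rho}\|\hrho_0).
\end{align}
By Pinsker's inequality, $\mu_n\|\hrho_{\tilde\pi_n}-\hrho_0\|_1\to0$. This norm and $\eta(\hrho_{\tilde\pi_n}\|\hrho_0)$ are bounded away from zero. Hence $\mu_n\to0$, and \eqref{eq:quad} yields
\begin{align}
\sqrt{n\delta_n}\ge(1-o(1))\,n\mu_n\sqrt{\tfrac12\eta(\hrho_{\tilde\pi_n}\|\hrho_0)}>0
\end{align}
for large $n$. Together with \eqref{eq:convM}, this proves the first claim, in the form
\begin{align}
R_n\le(1+o(1))L(\tilde\pi_n).\label{eq:convR}
\end{align}

For the key, note that the Holevo information of Willie's $MK$ states is at most $\log MK$. By \eqref{eq:holevo} with $\htau=\rhoNot$ and by \eqref{eq:add}, it equals $n\mu_nd_\rho(\tilde\pi_n)-\delta_n$. Dividing by $\log M$ and using \eqref{eq:convM} and $\delta_n\to0$, we get
\begin{align}
\frac{J_n}{R_n}=\frac{\log K}{\log M}\ge(1-o(1))\frac{d_\rho(\tilde\pi_n)}{d_\sigma(\tilde\pi_n)}-1-o(1).\label{eq:convK}
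\end{align}
Now suppose that $R_n\to L^\ast$, and that $\tilde\pi_n\to\pi^\ast$ along a subsequence. Then \eqref{eq:convR} forces $L(\pi^\ast)=L^\ast>0$, so $\pi^\ast\in\mathcal P^\ast$ and $d_\sigma(\pi^\ast)>0$. By \eqref{eq:convK} and $J_n\ge0$, along this subsequence
\begin{align}
\liminf J_n\ge L(\pi^\ast)\left[\frac{d_\rho(\pi^\ast)}{d_\sigma(\pi^\ast)}-1\right]^+=J(\pi^\ast),
\end{align}
which is the second claim.
\end{IEEEproof}

\begin{defn}[Covert capacity and key requirement]
$L_{\rm SRL}$ is the supremum of $\lim_nR_n$ over admissible sequences for which the limit exists. $J_{\rm SRL}$ is the infimum of $\liminf_nJ_n$ over admissible sequences with $R_n\to L_{\rm SRL}$.
\end{defn}

\begin{cor}\label{cor:srl}
If a channel satisfies (A1) and (A2), and $\hsig_x\neq\hsig_0$ for some $x$, then
\begin{align}
L_{\rm SRL}=\max_\pi L(\pi),\qquad J_{\rm SRL}=\min_{\pi\in\mathcal P^\ast}J(\pi).
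\end{align}
\end{cor}

\begin{IEEEproof}[Proof (Corollary~\ref{cor:srl})]
Here $L^\ast>0$, so each $\pi$ in the compact set $\mathcal P^\ast$ has $d_\sigma(\pi)>0$. Corollary~\ref{cor:ach} then gives an admissible sequence with $R_n\to L^\ast$ and $J_n\to J(\pi)$. By Theorem~\ref{thm:conv}, no larger rate is possible. Finally, take any admissible sequence with $R_n\to L^\ast$. Pass to a subsequence on which $J_n$ tends to its lower limit and $\tilde\pi_n$ converges. Theorem~\ref{thm:conv} shows that this lower limit is at least $\min_{\pi\in\mathcal P^\ast}J(\pi)$.
\end{IEEEproof}

\begin{rk}
Corollary~\ref{cor:srl} assumes nothing about $\tilde\pi_n$, which addresses the question raised in \cite[Rem.~2]{bullock}. In the excluded case, where every $\hsig_x$ equals $\hsig_0$, we have $L^\ast=0$, and \eqref{eq:convM} shows that there is no admissible sequence.
\end{rk}

\section{Discussion}\label{sec:discussion}

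\subsection{Range of $\gamma_n$}

The lower limit on $\gamma_n$ in Corollary~\ref{cor:ach} was kept only to match \cite{bullock}. Let $\gamma_n\in o(1)\cap\omega(\log n/\sqrt n)$, and choose $\varsigma_n=\left(\log n/(\gamma_n\sqrt n)\right)^{1/4}$. Then $\varsigma_n\to0$ and $\varsigma_n^2\gamma_n\sqrt n\in\omega(\log n)$, so the right side of \eqref{eq:main} decays faster than any power of $n$. Thus \eqref{eq:delta} and the limits of $R_n$ and $J_n$ hold in this wider range. The gain comes from \eqref{eq:mgf}, in which every error term contains a factor of $\alpha$. The expansion in \cite[Lem.~8]{bullock} has a term of order $|s|^3$ without one.

\subsection{Scope}

We have not optimized $c$ or $C_0$, and we make no claim about the best error exponents. Finite dimension and (A1) are used in Lemma~\ref{lem:taylor}, through the strict positivity of the innocent states. The channels of \cite[Sec.~IV]{bullock}, which violate (A1) or (A2) and follow other scaling laws, are not treated here.

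\appendices

\section{}\label{ap:taylor}

\begin{IEEEproof}[Proof (Lemma~\ref{lem:taylor})]
The parameters $(\pi,\alpha,s)$ range over a compact set on which $\hphi_\alpha\succeq\frac12\hphi_0\succ0$. Hence $\log\hphi_\alpha$ and $\hphi_\alpha^{-s}=\exp(-s\log\hphi_\alpha)$ are smooth on a neighborhood of this set. So is $\hphi_x^{1+s}$, because it is a fixed linear combination of the functions $\lambda^{1+s}$, where $\lambda$ runs over the positive eigenvalues of $\hphi_x$. Each derivative used below is therefore bounded uniformly in $(\pi,\alpha,s)$. The bound on $\partial_\alpha\log\hphi_\alpha$ gives \eqref{eq:lip}.

Let $G(\alpha)=D(\hphi_\alpha\|\hphi_0)$ and $\hD=\hphi_\pi-\hphi_0$. Since $\Tr[\hD]=0$,
\begin{align}
G'(\alpha)=\Tr\left[\hD\left(\log\hphi_\alpha-\log\hphi_0\right)\right].
\end{align}
Thus $G(0)=G'(0)=0$, and $G''(0)=\eta(\hphi_\pi\|\hphi_0)$ by \eqref{eq:eta}. Taylor's theorem gives \eqref{eq:quad}.

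Let $f(\alpha,s)$ be the left side of \eqref{eq:mgf}. Then $f(\alpha,0)=1$ and
\begin{align}
\partial_sf(\alpha,0)=\sum_xp_\alpha(x)D(\hphi_x\|\hphi_\alpha)=\alpha d_\phi(\pi)-G(\alpha).
\end{align}
Furthermore, $f(0,s)=1$ for \emph{every} $s$. Hence $\partial_s^2f(0,s)=0$, and the mean value theorem gives $|\partial_s^2f(\alpha,s)|\le\alpha\max|\partial_\alpha\partial_s^2f|$. Taylor's theorem in $s$, together with $G(\alpha)\in\mathcal O(\alpha^2)$, gives \eqref{eq:mgf}.
\end{IEEEproof}

\section{}\label{ap:trace}

\begin{IEEEproof}[Proof (Lemma~\ref{lem:trace})]
Take spectral decompositions $\hA=\sum_ia_i|u_i\rangle\langle u_i|$ and $\hB=\sum_jb_j|v_j\rangle\langle v_j|$, keeping only the terms with $a_i>0$. Define $q_{ij}=a_i|\langle u_i|v_j\rangle|^2$ and, for $r>0$,
\begin{align}
g(r)=\int_0^\infty\frac{r\,dy}{(r+y)(1+y)}=\frac{r\log r}{r-1},\qquad g(1)=1.\label{eq:g}
\end{align}
We have $(\hB+t)^{-1}-(\hA+\hB+t)^{-1}=(\hB+t)^{-1}\hA(\hA+\hB+t)^{-1}$. By \eqref{eq:logint},
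\begin{align}
\Tr\left[\hA\log(\hA+\hB)-\hA\log\hB\right]
&=\int_0^\infty\Tr\left[\hA(\hB+t)^{-1}\hA\,(\hA+\hB+t)^{-1}\right]dt\\
&\le\int_0^\infty\Tr\left[\hA(\hB+t)^{-1}\hA\,(\hA+t)^{-1}\right]dt\label{eq:step}\\
&=\sum_{i,j}q_{ij}\int_0^\infty\frac{a_i\,dt}{(a_i+t)(b_j+t)}
=\sum_{i,j}q_{ij}\,g(a_i/b_j),\label{eq:sumW}
\end{align}
where \eqref{eq:step} uses \eqref{eq:key} and $\hA(\hB+t)^{-1}\hA\succeq0$, and the last step substitutes $t=b_jy$.

Now subtract $\Tr[\hA\log\hA-\hA\log\hB]=\sum_{i,j}q_{ij}\log(a_i/b_j)$ from both sides. Since $g(r)-\log r=g(1/r)$, the result is
\begin{align}
\Tr\left[\hA\log(\hA+\hB)-\hA\log\hA\right]\le\sum_{i,j}q_{ij}\,g(b_j/a_i).\label{eq:sumB}
\end{align}
Using $\frac r{r+y}\le\min(1,r/y)\le(r/y)^s$ in \eqref{eq:g} gives
\begin{align}
g(r)\le r^s\left(\int_0^1y^{-s}dy+\int_1^\infty y^{-1-s}dy\right)=r^s\left(\frac1{1-s}+\frac1s\right)\le\frac2s\,r^s.
\end{align}
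As $\sum_{i,j}q_{ij}(a_i/b_j)^{\pm s}=\Tr[\hA^{1\pm s}\hB^{\mp s}]$, this turns \eqref{eq:sumW} into \eqref{eq:traceW} and \eqref{eq:sumB} into \eqref{eq:traceB}.
\end{IEEEproof}

\section{}\label{ap:random}

\begin{IEEEproof}[Proof (Lemma~\ref{lem:random})]
We have $\hS\succeq\htau\succ0$. Since $\T_{\hS}$ preserves positivity, $\hL_j\succeq0$ and $\sum_j\hL_j=\hI-\T_{\hS}(\htau)\preceq\hI$.

The logarithm is operator concave, so it lies below its tangent at $\hS$. That is, for $\hA\succ0$,
\begin{align}
\log\hA\preceq\log\hS+\T_{\hS}(\hA-\hS)=\log\hS+\T_{\hS}(\hA)-\hI.
\end{align}
It follows that $\Tr[\hA(\hI-\T_{\hS}(\hA))]\le\Tr[\hA\log\hS-\hA\log\hA]$, and by continuity this holds for all $\hA\succeq0$. Taking $\hA=\htau_j$ gives
\begin{align}
1-\Tr[\htau_j\hL_j]\le\Tr\left[\htau_j\log\hS-\htau_j\log\htau_j\right].\label{eq:bobS}
\end{align}
Next, the states $\hat{\bar\tau}=\frac1\ell\sum_i\htau_i$ and $\htau$ satisfy $\hat{\bar\tau}+\epsilon\preceq\hat{\bar\tau}+\htau/\ell=\hS/\ell$ for small $\epsilon>0$. Operator monotonicity and $\epsilon\to0$ give $\Tr[\hat{\bar\tau}\log\hat{\bar\tau}]\le\Tr[\hat{\bar\tau}\log(\hS/\ell)]$, and hence
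\begin{align}
D(\hat{\bar\tau}\|\htau)\le\frac1\ell\sum_j\Tr\left[\htau_j\log\hS-\htau_j\log(\ell\htau)\right].\label{eq:willieS}
\end{align}
By independence, $E[\hS\,|\,\htau_j]=\htau_j+\ell\htau$. Operator concavity therefore bounds the term shared by \eqref{eq:bobS} and \eqref{eq:willieS}:
\begin{align}
E\Tr\left[\htau_j\log\hS\right]\le E\Tr\left[\htau_j\log(\htau_j+\ell\htau)\right].\label{eq:jensen}
\end{align}
Take expectations in \eqref{eq:bobS} and \eqref{eq:willieS}, insert \eqref{eq:jensen}, and apply Lemma~\ref{lem:trace} with $\hA=\htau_j$ and $\hB=\ell\htau$. Then \eqref{eq:traceB} gives \eqref{eq:pack}, and \eqref{eq:traceW} gives \eqref{eq:cover}.
\end{IEEEproof}

\end{document}
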